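# A Short Proof of the Rate and Bit Bounds for DEED Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed optimization methods save bandwidth by rounding the vectors they exchange. The DEED scheme of Ye, Xiao and Sun rounds in both directions. Their main theorem gives linear rates for gradient descent and for SGD under weak growth, and an $O(1/t)$ rate for federated averaging, each with $\tilde O(Nd)$ bits per round. We give a short, self-contained proof. The federated case, which rested on an imported convergence theorem, follows from the contraction of a gradient step and Jensen's inequality. We also prove the accelerated version without estimate sequences. All convergence constants are at least as good as the original ones.

## 1 Introduction

When $N$ machines train a model with $d$ parameters, bandwidth is often scarcer than computation. One would like to send only a few bits per coordinate and still keep the convergence rate.

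Ye, Xiao and Sun [1] achieve this with Double Encoding and Error Diminishing (DEED). Their main theorem [1, Theorem 3.2] covers three settings, and a companion result [1, Theorem 4.1] adds momentum. Much of the proof lies outside their paper. It quotes the SGD analysis of Vaswani, Bach and Schmidt [2], and the considerably longer analysis of federated averaging (FedAvg) by Li et al. [3].

We prove both theorems without quoting any convergence result.

- **Federated averaging by contraction.** The central one-step estimate of [3] is replaced by a one-line consequence of the fact already needed for gradient descent. Function values, local minima and the heterogeneity constant disappear from the argument.
- **Bits by concavity.** We bound the length of a message by a concave function of the norm of the vector being rounded. First moments then suffice, even for unbounded stochastic gradients.
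- **Momentum by the same recursion.** The square root of the usual energy obeys the same scalar recursion as the error of gradient descent.

Table 1 compares the proofs. Appendix A discusses earlier work and the origin of each ingredient.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Federated rate | FedAvg theorem of [3] | Contraction and Jensen's inequality |
| SGD rate | Theorem 5 of [2] | Its short argument, written out |
| Message length | Covering by cubes, volume of the ball, Stirling's formula | Binary expansion of each coordinate |
| Acceleration | Estimate sequence, two coupled error sequences, nonlinear induction | One energy inequality |

*Table 1: What each proof uses.*

## 2 General Analysis Framework

### 2.1 Motivation

The framework of [1] treats contractions with a common fixed point. In federated learning each node applies its own gradient step, and these maps have different fixed points. The analysis of [3] therefore expands a square and compares local function values with local minima.

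A common fixed point is more than we need. It is enough that the *average* of the maps fixes the solution. Jensen's inequality then gives a contraction, up to the variance of the local models. That variance is of the order of the squared step size, like the gradient noise, so it does not affect the rate.

### 2.2 Content of the Framework

We minimize $f=\sum_{i=1}^N p_if_i$ on $\mathbb R^d$, where node $i$ holds $f_i$. Each $f_i$ is $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $w^*$. We take $p_i=1/N$, except that Section 3.3 allows any positive weights with sum one. All methods start at $w_0=0$. Put $R=\|w_0-w^*\|$ and $\kappa=L/\mu$.

For points $y^1,\dots,y^N$, write $\bar y=\sum_i p_iy^i$ and $\operatorname{Var}(y)=\sum_i p_i\|y^i-\bar y\|^2$. For every $u$,
$$\sum_i p_i\|y^i-u\|^2=\|\bar y-u\|^2+\operatorname{Var}(y).\tag{1}$$

**Lemma 2.1 (Contraction).** Let $0<\eta\le 2/(L+\mu)$.

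(a) If $h$ is $L$-smooth, then $\nabla h$ is $L$-Lipschitz. If $h$ is also $\mu$-strongly convex, then $w\mapsto w-\eta\nabla h(w)$ is $(1-\eta\mu)$-Lipschitz.

(b) If every $f_i$ is $\mu$-strongly convex, then for all $y^1,\dots,y^N$,
$$\Big\|\sum_i p_i\big(y^i-\eta\nabla f_i(y^i)\big)-w^*\Big\|^2\le(1-\eta\mu)^2\big(\|\bar y-w^*\|^2+\operatorname{Var}(y)\big).\tag{2}$$

**Lemma 2.2 (Induction).** Let $c_t\ge0$, $h_t>0$ and $c_th_t\le h_{t+1}$. If real numbers $r_t$ satisfy $r_{t+1}\le c_tr_t+b(h_{t+1}-c_th_t)$, then $r_t\le\max\{r_0/h_0,\,b\}\,h_t$. In particular, for $0\le c<c'$,
$$r_{t+1}\le c\,r_t+a\,c'^{\,t+1}\ \text{ for all }t\quad\Longrightarrow\quad r_t\le\max\Big\{r_0,\frac{c'a}{c'-c}\Big\}\,c'^{\,t}.\tag{3}$$

Let $Q(x,\varepsilon)$ round each coordinate of $x$, randomly and without bias, to an adjacent multiple of $\varepsilon/\sqrt d$. Its error has norm at most $\varepsilon$. This is the rounding implemented in [1]. Each resulting integer is sent in binary with a prefix giving its length (Appendix B).

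**Definition 2.3 (Exchange).** Node $i$ shares a register $m^i$ with the center, and all parties share a register $v$. All registers start at zero. An *exchange* has inputs $a^1,\dots,a^N$, weights $\lambda_i\ge0$ with sum one, and a precision $\varepsilon>0$.

1. Each node with $\lambda_i>0$ sends $Q(a^i-m^i,\varepsilon/2)$, which is added to $m^i$.
2. The center broadcasts $Q(\sum_i\lambda_im^i-v,\varepsilon/2)$, which is added to $v$.

The output is the new value of $v$. In counting bits, we charge the broadcast $N$ times.

For $\lambda=p$ this is the double encoding of [1], whose running sum at the center equals $\sum_ip_im^i$ by linearity. Define the increasing concave function
$$\varphi(x)=4+2\log_2(1+x).$$

**Lemma 2.4 (Error and cost).**

(a) The output is $\sum_i\lambda_ia^i+e$, where $\|e\|\le\varepsilon$ and $e$ has mean zero given everything before the rounding.

(b) The message $Q(x,\varepsilon/2)$ has at most $d\,\varphi(\|x\|/\varepsilon)$ bits.

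(c) Suppose exchanges $t-1$ and $t$ both use $\lambda_i=1/N$, and $\varepsilon_t\le\varepsilon_{t-1}$. Then exchange $t$ costs at most
$$2Nd\,\varphi\Big(\frac{D_t+2\varepsilon_{t-1}}{\varepsilon_t}\Big)\ \text{ bits},\qquad D_t=\frac1N\sum_i\|a_t^i-a_{t-1}^i\|.$$

## 3 DEED in Three Settings

Fix a quantization level $s>0$. We write $v_t$ for the output of the exchange at time $t$.

### 3.1 Frequent communication, large memory

**DEED-GD** uses $\eta=2/(L+\mu)$, $c=1-\eta\mu$ and any $c'\in(c,1)$. At time $t$ it exchanges the gradients $\nabla f_i(w_t)$ with equal weights and precision $\varepsilon_t=sc'^{\,t+1}$. It then sets $w_{t+1}=w_t-\eta v_t$.

### 3.2 Frequent communication, small memory

**Assumption 3.1 (Weak growth [2]).** At every $w$, the stochastic gradients $g^i$ satisfy $\mathbb Eg^i=\nabla f_i(w)$ and
$$\frac1N\sum_i\mathbb E\|g^i\|^2\le2\rho L\big(f(w)-f(w^*)\big).$$

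**DEED-SGD** uses $\eta=1/(\rho L)$, $c=1-\eta\mu$ and any $c'\in(c,1)$. It exchanges fresh stochastic gradients $g_t^i$ at $w_t$ with equal weights and precision $\varepsilon_t=\sqrt{sc'^{\,t+1}}$. It then sets $w_{t+1}=w_t-\eta v_t$.

### 3.3 Infrequent communication

Here every $f_i$ is $\mu$-strongly convex, and the nodes communicate every $E$ steps. **DEED-Fed** uses step sizes
$$\eta_t=\frac{\beta}{t+\gamma},\qquad \beta>\frac1\mu,\qquad \gamma\ge E,\qquad \eta_0\le\frac2{L+\mu}.$$
The condition $\gamma\ge E$ is equivalent to the requirement $\eta_t\le2\eta_{t+E}$ of [1]. The last condition is weaker than their $\eta_0\le1/(4L)$.

Node $i$ starts at $w_0^i=0$ and computes $a_{t+1}^i=w_t^i-\eta_tg_t^i$. Given the past, the $g_t^i$ are independent with means $\nabla f_i(w_t^i)$. As in [1, 3], we assume along the run that
$$\mathbb E\|g_t^i-\nabla f_i(w_t^i)\|^2\le\sigma_i^2,\qquad \mathbb E\|g_t^i\|^2\le G^2.$$
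At times $t\in\{E,2E,\dots\}$, the nodes exchange the $a_t^i$ with precision $\varepsilon_t=s\eta_t$, and all set $w_t^i=v_t$. At other times $w_t^i=a_t^i$. We put $v_0=0$.

The weights of each exchange are drawn independently of the past, by one of three rules.

| Participation | Weight $\lambda_i$ | $\theta$ |
|---|---|---|
| Full | $p_i$ | $0$ |
| $K$ draws from $p$ with replacement | fraction of draws equal to $i$ | $1/K$ |
| Uniform $K$-subset, with $p_i=1/N$ | $1/K$ on the subset, else $0$ | $\frac{N-K}{K(N-1)}$ |

In each case $\mathbb E\lambda_i=p_i$. For fixed points $a^i$, the usual formula for the variance of a sample mean reads
$$\mathbb E\Big\|\sum_i\lambda_ia^i-\bar a\Big\|^2=\theta\operatorname{Var}(a).\tag{4}$$

Partial participation is specified only briefly in [1]. We read it as in Definition 2.3: silent nodes keep their registers, and the center averages the decoded models of the active nodes. The proof in [1] requires this average. Adding only the active increments to the old aggregate would not approximate the FedAvg update.

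### 3.4 Theoretical Analysis

**Theorem 3.2.** In the settings above, the following bounds hold for all $t\ge0$.

- **DEED-GD:** $\|w_t-w^*\|\le Mc'^{\,t}$, where
$$M=\max\Big\{R,\frac{c'\eta s}{c'-c}\Big\}.$$
- **DEED-SGD:** $\mathbb E\|w_t-w^*\|^2\le Mc'^{\,t}$, where
$$M=\max\Big\{R^2,\frac{c'\eta^2s}{c'-c}\Big\}.$$
- **DEED-Fed:** $\mathbb E\|\bar w_t-w^*\|^2\le M/(t+\gamma)$, where
$$M=\max\Big\{\gamma R^2,\frac{\beta^2A}{\beta\mu-1}\Big\},\qquad A=\sum_ip_i^2\sigma_i^2+4(E-1)^2G^2+4\theta E^2G^2+s^2.$$

Every exchange at a time $t\ge1$ costs at most $2Nd\,\varphi(\Lambda)$ bits, where respectively
$$\Lambda=\frac{2(1+LM/s)}{c'^{\,2}},\qquad \Lambda=\frac{2\big(1+L\sqrt{\rho M/s}\big)}{c'},\qquad \Lambda=6\Big(1+\frac{2EG}{s}\Big).$$
The bit bound always holds for DEED-GD. For the two stochastic methods it holds in expectation, as in [1].

Remark 1: This implies [1, Theorem 3.2], including the explicit federated constant in its appendix. The first two constants there equal ours with $R$ replaced by $R+\eta s$, and $R^2$ by $R^2+\eta^2s$. The third equals ours with $A$ increased by $4(E-1)^2G^2+6L\Gamma$, where $\Gamma=f(w^*)-\sum_ip_i\min f_i\ge0$.

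Remark 2: As in [1], the notation $\tilde O(Nd)$ hides the logarithm of a parameter-dependent ratio that does not depend on $t$. Here that ratio is $\Lambda$. With $c'=(1+c)/2$, substitution gives:

- $\Lambda\le8(1+2\kappa)$ for DEED-GD when $s\ge\mu R$;
- $\Lambda\le4(1+\sqrt{2\kappa})$ for DEED-SGD when $s\ge\mu R^2/\eta$.

For DEED-Fed, $\Lambda\le18$ when $s\ge EG$. For these choices only numerical constants and $\log\kappa$ are hidden.

Remark 3: The rate bounds use only Lemma 2.4(a), so they hold for every unbiased quantizer with the prescribed absolute error. Up to a constant factor, the bit bounds hold for every such quantizer of cost $O(d\log(2+\|x\|/\varepsilon))$. We do not optimize that factor.

## 4 Nesterov Acceleration with Quantization

Let $\alpha=\sqrt{\mu/L}$, $c=\sqrt{1-\alpha}$ and $c'\in(c,1)$. **A-DEED-GD** starts at $x_0=y_0=0$. It exchanges the gradients $\nabla f_i(y_t)$ with equal weights and precision $\varepsilon_t=sc'^{\,t+1}$, and sets
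$$x_{t+1}=y_t-\frac{v_t}{L},\qquad y_{t+1}=x_{t+1}+\frac{1-\alpha}{1+\alpha}(x_{t+1}-x_t).$$

**Theorem 4.1.** Put $\Delta=f(x_0)-f(w^*)+\frac\mu2R^2$ and $b=\sqrt{2/L}\;c's/(c'-c)$. Then
$$\max\{\|x_t-w^*\|,\|y_t-w^*\|\}\le\sqrt{2/\mu}\,\big(c^t\sqrt\Delta+b\,c'^{\,t}\big).$$
The bit bound of DEED-GD holds with $M=\sqrt{2/\mu}\,(\sqrt\Delta+b)$.

Remark 1: The bound of [1, Theorem 4.1] is $\|x_t-w^*\|^2\le\frac2\mu(c^{2t}\Delta+Cc'^{\,2t})$. Reading its undefined $\beta$ as $\beta_s$, its constants satisfy
$$C\ge\beta_s^2+\beta_s\sqrt\Delta,\qquad \beta_s=\frac{3+5\sqrt\kappa}{c+c'}\,b\ge4b.$$
Hence $C\ge b^2+2b\sqrt\Delta$, and squaring our bound gives theirs.

Remark 2: For $c'=(1+c)/2$ and $s\ge\sqrt{\mu\Delta}$, we have $1-c'=c'-c\ge\alpha/4$ and $LM/s\le10\kappa$. After the first round, each halving of the bound $Mc'^{\,t}$ thus costs $O(Nd\sqrt\kappa\log(2\kappa))$ bits.

## 5 Conclusion

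An exchange returns an average with a small centered error, so each DEED method reduces to a scalar recursion. For federated averaging, that recursion comes from the same contraction as for gradient descent. The differences between the local objectives cancel when the local steps are averaged at the solution.

## A Outline, Definitions and Related Work

Appendix B proves the lemmas, Appendix C proves Theorem 3.2, and Appendix D proves Theorem 4.1.

For differentiable $h$, let $B_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. We call $h$ *$L$-smooth* if $|B_h(z,x)|\le\frac L2\|z-x\|^2$ for all $x,z$. We call it *$\mu$-strongly convex* if $B_h(z,x)\ge\frac\mu2\|z-x\|^2$ for all $x,z$, or equivalently if $h-\frac\mu2\|\cdot\|^2$ is convex.

**Related work.** The algorithms and, up to constants, the theorems are those of [1]. Quantizing differences on a shrinking grid goes back to Tsitsiklis and Luo [4]. Pu, Zeilinger and Jones [5] combine it with acceleration, and Magnússon, Shokri-Ghadikolaei and Li [6] treat general linearly convergent methods. Random rounding with Elias codes [7] is taken from QSGD [8]. Lemma 2.1(a) is known [9, 10]. Our rate arguments for DEED-GD and DEED-SGD are the standard ones [1, 2, 11].

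In the federated case we keep the virtual average and drift bound of Stich [12] and Li et al. [3], along with the sampling variance and final induction of [3]. What we replace is their one-step estimate. Qu et al. [13] had already removed $\Gamma$, and obtained a smaller drift term, by refining the analysis of [3].

The closest idea is the view of a federated round as an average of contractions, used by Malinovsky et al. [14] and Mangold et al. [15]. Those works use constant steps. The map of a whole round then has a biased fixed point, whose distance from $w^*$ must be estimated separately. Inequality (2) instead treats a single step taken from scattered points, and compares it directly with $w^*$. We have not seen it used to derive the bounds of [1] or [3].

For acceleration, Schmidt, Le Roux and Bach [11, Proposition 4] proved linear convergence under geometrically decaying errors. The energy we use is standard [16]. Testing the descent inequality at a convex combination is the method of Beck and Teboulle [17], in the strongly convex form given by Chambolle and Pock [18]. We carry the error through that argument and take a square root at each step.

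## B Proofs for the General Framework

**Proof of Lemma 2.1.** (a) Fix $x\ne y$. On the sphere with diameter $[x,y]$, Pythagoras' theorem gives
$$|B_h(z,x)-B_h(z,y)|\le\tfrac L2\big(\|z-x\|^2+\|z-y\|^2\big)=\tfrac L2\|x-y\|^2.$$
The function $z\mapsto B_h(z,x)-B_h(z,y)$ is affine with gradient $\nabla h(y)-\nabla h(x)$. Its maximum and minimum on the sphere differ by $\|\nabla h(y)-\nabla h(x)\|\,\|x-y\|$. This is therefore at most $L\|x-y\|^2$, which proves the first claim.

The step map is the gradient of $\psi=\frac12\|\cdot\|^2-\eta h$. The quantity $2B_\psi(z,x)$ lies between $(1-\eta L)\|z-x\|^2$ and $(1-\eta\mu)\|z-x\|^2$. Since $\eta L-1\le1-\eta\mu$, the function $\psi$ is $(1-\eta\mu)$-smooth. Apply the first claim to $\psi$.

(b) Let $F_i(w)=w-\eta\nabla f_i(w)$. Since $\nabla f(w^*)=0$, we have $w^*=\sum_ip_iF_i(w^*)$. By Jensen's inequality and (a),
$$\Big\|\sum_ip_i\big(F_i(y^i)-F_i(w^*)\big)\Big\|^2\le(1-\eta\mu)^2\sum_ip_i\|y^i-w^*\|^2.$$
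Now use (1). ∎

**Proof of Lemma 2.2.** With $M=\max\{r_0/h_0,b\}$, the hypothesis gives $r_{t+1}-Mh_{t+1}\le c_t(r_t-Mh_t)$, and $r_0-Mh_0\le0$. For (3), take $c_t=c$ and $h_t=c'^{\,t}$. ∎

**Proof of Lemma 2.4.** (a) Whatever the value of $m$, the updated register $m+Q(a-m,\varepsilon/2)$ equals $a$ plus a conditionally centered error of norm at most $\varepsilon/2$. Apply this to both stages of the exchange.

(b) Coordinate $x_j$ is represented by an integer $n_j$ with $|n_j|\le1+2\sqrt d\,|x_j|/\varepsilon$. Send its sign, then $\lfloor\log_2(|n_j|+1)\rfloor$ zeros, then $|n_j|+1$ in binary. This code is prefix-free, and its length is at most
$$2+2\log_2(|n_j|+1)\le\varphi\big(\sqrt d\,|x_j|/\varepsilon\big).$$
Sum over $j$, using concavity and $\|x\|_1\le\sqrt d\,\|x\|$.

(c) By the proof of (a), node $i$ rounds a vector of norm at most $\|a_t^i-a_{t-1}^i\|+\varepsilon_{t-1}/2$. The center rounds one of norm at most $\varepsilon_t/2+D_t+\varepsilon_{t-1}$. The average over the $2N$ messages is at most $D_t+2\varepsilon_{t-1}$. Apply (b) and concavity. ∎

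**Remark.** The abstract result [1, Theorem 2.4] is not needed below, but it is equally quick. Let $w_{t+1}=F_t(w_t)+e_t$, where $F_t$ is $c_t$-Lipschitz and fixes $w^*$, and $e_t$ is conditionally centered with $\|e_t\|\le\alpha_t$. Orthogonality gives $\mathbb E\|w_t-w^*\|^2\le U_t$, where $U_0=R^2$ and $U_{t+1}=c_t^2U_t+\alpha_t^2$. Equality holds for $F_t(w)=w^*+c_t(w-w^*)$ and $e_t=\pm\alpha_tu$, with a unit vector $u$ and independent fair signs.

If $\sup_tc_t<1$ and $\alpha_t$ decays geometrically, so does $U_t$, by (3). Conversely, suppose $U_t=O(\vartheta^t)$ with $\vartheta<1$, the $c_t$ are nondecreasing, and $c_0,R>0$ (which is implicit in [1]). Then $\alpha_t^2\le U_{t+1}$, and $U_t\ge c_k^{2(t-k)}U_k>0$ for $t\ge k$ forces $c_k^2\le\vartheta$ for every $k$.

## C Proofs for the Three Settings

### C.1 Proof for DEED-GD

By Lemmas 2.1(a) and 2.4(a),
$$\|w_{t+1}-w^*\|\le c\|w_t-w^*\|+\eta s\,c'^{\,t+1},$$
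and (3) gives the rate. It follows that $D_t\le L\|w_t-w_{t-1}\|\le2LMc'^{\,t-1}$. Lemma 2.4(c) gives the bit bound. ∎

### C.2 Proof for DEED-SGD

At any point $w$, Assumption 3.1 and Jensen's inequality give $\eta\,\mathbb E\|\bar g\|^2\le2(f(w)-f(w^*))$. Expanding the square,
$$\mathbb E\|w-\eta\bar g-w^*\|^2\le\|w-w^*\|^2-2\eta B_f(w^*,w)\le c\|w-w^*\|^2.$$
In particular $c\ge0$. The rounding error is centered, so it adds at most $\eta^2s\,c'^{\,t+1}$. Now (3) gives the rate.

Assumption 3.1 and smoothness also give
$$\frac1N\sum_i\mathbb E\|g_t^i\|^2\le\rho L^2\,\mathbb E\|w_t-w^*\|^2\le\rho L^2Mc'^{\,t}.$$
Hence $\mathbb ED_t\le2L\sqrt{\rho Mc'^{\,t-1}}$. Take expectations in Lemma 2.4(c) and use concavity. ∎

### C.3 Proof for DEED-Fed

**Proof sketch.** In mean square, the local models stay within $O(\eta_t)$ of the last broadcast. This bounds the variances in (2) and (4), and also the sizes of the messages.

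*Drift.* Let $\tau$ be a multiple of $E$, and let $\tau<t\le\tau+E$. Then $a_t^i-v_\tau$ is a sum of $t-\tau$ stochastic gradient steps, each with step size at most $\eta_\tau\le2\eta_t$. Therefore
$$\mathbb E\|a_t^i-v_\tau\|^2\le4(t-\tau)^2G^2\eta_t^2.\tag{5}$$
Use (1) with $u=v_\tau$, and note that all models agree after an exchange. This gives
$$\mathbb E\operatorname{Var}(a_t)\le4E^2G^2\eta_t^2,\qquad \mathbb E\operatorname{Var}(w_t)\le4(E-1)^2G^2\eta_t^2.$$

*Rate.* The vector $\bar w_{t+1}$ equals $\sum_ip_i(w_t^i-\eta_t\nabla f_i(w_t^i))$ plus three errors:

1. the gradient noise, with mean square at most $\eta_t^2\sum_ip_i^2\sigma_i^2$;
2. the sampling error, with mean square at most $4\theta E^2G^2\eta_t^2$ by (4);
3. the rounding error, with mean square at most $s^2\eta_t^2$.

The last two vanish unless $E$ divides $t+1$. Each error is centered given everything before it, so the mean squares add. With $r_t=\mathbb E\|\bar w_t-w^*\|^2$, inequality (2) yields
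$$r_{t+1}\le(1-\eta_t\mu)r_t+A\eta_t^2.$$
For $h_t=1/(t+\gamma)$ we have $\eta_t=\beta h_t$ and $h_t-h_{t+1}\le h_t^2$. Hence $h_{t+1}-(1-\eta_t\mu)h_t\ge(\beta\mu-1)h_t^2$. Lemma 2.2 with $b=\beta^2A/(\beta\mu-1)$ gives the rate.

*Bits.* Put $\ell=1+2EG/s$, and let $t$ be a positive multiple of $E$. By (5), $\mathbb E\|a_t^i-v_{t-E}\|\le(\ell-1)\varepsilon_t$. The weights are independent of these vectors. So both $v_t-v_{t-E}$ and the vector rounded by the center have expected norm at most $\ell\varepsilon_t$. By Lemma 2.4(b) and concavity, the broadcast costs at most $Nd\,\varphi(\ell)$ bits in expectation.

Fix a node $i$, and let $q>0$ be its probability of being active. Write $m_t^i$ for its register after time $t$, and set $u_t=\mathbb E\|a_t^i-m_{t-E}^i\|$. Decompose
$$a_{t+E}^i-m_t^i=(a_{t+E}^i-v_t)+(v_t-v_{t-E})+(v_{t-E}-a_t^i)+(a_t^i-m_t^i).$$
The last term has norm at most $\varepsilon_t/2$ if the node is active at time $t$. Otherwise it equals $a_t^i-m_{t-E}^i$, which is independent of the node's activity. Thus
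$$u_{t+E}\le(1-q)u_t+3\ell\varepsilon_t,\qquad u_E\le3\ell\varepsilon_0,$$
where $\varepsilon_0=s\eta_0$. Since $\gamma\ge E$, we have $\varepsilon_{t-kE}\le(1+k)\varepsilon_t\le2k\varepsilon_t$ for $1\le k\le t/E$. Unrolling gives
$$u_t\le6\ell\varepsilon_t\sum_{k\ge1}k(1-q)^{k-1}=\frac{6\ell\varepsilon_t}{q^2}.$$
The expected cost of node $i$ is therefore at most
$$qd\,\varphi(6\ell/q^2)\le d\big(\varphi(6\ell)+4q\log_2(1/q)\big)\le d\big(\varphi(6\ell)+3\big).$$
Finally, $\varphi(\ell)+3\le\varphi(6\ell)$ because $\ell\ge1$. The total is at most $2Nd\,\varphi(6\ell)$. ∎

## D Convergence Analysis of A-DEED-GD

**Proof sketch.** We test the descent inequality at a point between $x_t$ and $w^*$. The rounding error is paired with a vector controlled by the new energy, so taking square roots gives a linear recursion.

**Proof of Theorem 4.1.** For the analysis, translate so that $w^*=0$ and $f(w^*)=0$. Define $z_t$ and $\Phi_t$ by
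$$(1+\alpha)y_t=x_t+\alpha z_t,\qquad \Phi_t=f(x_t)+\tfrac\mu2\|z_t\|^2.$$
Then $z_0=x_0$ and $\Phi_0=\Delta$. Put $u=(1-\alpha)x_t$. The momentum rule and the definition of $z_t$ give
$$x_{t+1}-u=\alpha z_{t+1},\qquad y_t-u=\alpha\,\frac{z_t+\alpha x_t}{1+\alpha}.\tag{6}$$

Smoothness and strong convexity at $y_t$ give
$$f(x_{t+1})-f(u)\le\langle\nabla f(y_t),x_{t+1}-u\rangle+\tfrac L2\|x_{t+1}-y_t\|^2-\tfrac\mu2\|y_t-u\|^2.$$
By Lemma 2.4(a), $\nabla f(y_t)=L(y_t-x_{t+1})-e_t$ with $\|e_t\|\le\varepsilon_t$. Substitute this and complete the square:
$$f(x_{t+1})+\tfrac L2\|x_{t+1}-u\|^2\le f(u)+\tfrac{L-\mu}2\|y_t-u\|^2+\varepsilon_t\|x_{t+1}-u\|.$$
By (6) and $L\alpha^2=\mu$, the left side is $\Phi_{t+1}$. Since $f\ge0$, the last term is at most $\varepsilon_t\sqrt{2\Phi_{t+1}/L}$. Strong convexity, and Jensen's inequality applied to (6), give
$$f(u)\le(1-\alpha)\big(f(x_t)-\tfrac\mu2\alpha\|x_t\|^2\big),$$
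$$\tfrac{L-\mu}2\|y_t-u\|^2\le(1-\alpha)\,\tfrac\mu2\big(\|z_t\|^2+\alpha\|x_t\|^2\big).$$
The terms in $\|x_t\|^2$ cancel, leaving
$$\Phi_{t+1}\le c^2\Phi_t+\varepsilon_t\sqrt{2\Phi_{t+1}/L}.$$

For nonnegative numbers, $X^2\le Y^2+ZX$ implies $X\le Y+Z$. Hence
$$\sqrt{\Phi_{t+1}}\le c\sqrt{\Phi_t}+\sqrt{2/L}\;s\,c'^{\,t+1}.$$
Applying (3) to $r_t=\sqrt{\Phi_t}-c^t\sqrt\Delta$ gives $\sqrt{\Phi_t}\le c^t\sqrt\Delta+b\,c'^{\,t}$.

Both $\|x_t\|$ and $\|z_t\|$ are at most $\sqrt{2\Phi_t/\mu}$, and $y_t$ is a convex combination of $x_t$ and $z_t$. This proves the rate. Finally, $D_t\le L\|y_t-y_{t-1}\|\le2LMc'^{\,t-1}$, and Lemma 2.4(c) gives the bit bound. ∎
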